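# Private Blotto with Coalitions and Many Viewpoints: Stability under the Median Outcome

Claude

*Autonomous unpublished manuscript*

## Abstract

When a platform asks its users to annotate posts, each user chooses where to spend her effort, and she may choose so as to pull the final labels toward her own views. Donahue and Kleinberg modeled this competition as the Private Blotto game. Their characterization of stability under the median outcome assumes two viewpoints, agents who move alone, equally weighted items, and a high cost for empty items. What happens when opinions are more varied and small groups can coordinate? We study the median outcome with $T\ge2$ types on a line, $M\ge2$ items, coalitions of up to $k$ agents, and any positive cost for empty items. For two types and equal weights, we determine exactly when a stable arrangement exists, for every $k$ and every number of agents. The case $k=1$ corrects the original characterization along two boundaries. For any $T$ and any weights, we show that $2M+2T-3$ or more agents guarantee a pure Nash equilibrium, and that one fewer does not. For $M\ge3$, we show that $(k+1)M+\max\{2k(T-2),\,k+2\lceil k/2\rceil(T-2)\}$ or more agents guarantee an arrangement that is stable against coalitions. This threshold is exact when $k=1$, $T\le3$, or $M\ge2T-1$, and is within a factor of two otherwise.

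## 1 Introduction

Crowdsourced fact-checking relies on volunteers, and volunteers pick their own tasks. A user who sees that a post is about to receive a label she dislikes can redirect her attention to it, and others can respond in kind. The designer of such a system would like to know whether the users can be arranged so that nobody wants to move.

Donahue and Kleinberg [2025] formalized this question by removing the commanders from the Colonel Blotto game of Borel [1921].

**Definition 1** (Private Blotto; Donahue and Kleinberg [2025]). There are $N_a$ agents with bias $\beta_a$ and $N_b$ agents with bias $\beta_b$, and each selects one of $M$ items. The biases on an item are aggregated into an outcome, such as their median. Every agent pays the distance from her bias to each outcome, plus a cost $c$ for each empty item.

Their main theorem on the median assumes $N_a\ge N_b$, $N_a+N_b\ge M$ and $c\ge|\beta_a-\beta_b|/2$. It states that a pure Nash equilibrium fails to exist exactly in the *median-critical region*
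$$N_a+N_b\le 2M,\qquad 1\le N_b<N_a-M. \tag{1}$$
In particular, $2M+1$ agents always suffice for stability.

**Modeling coordination and a range of viewpoints.** Donahue and Kleinberg propose three extensions: more than two types, joint moves by small groups, and items of unequal importance. For this theorem, they leave the first two to future work and give partial results on the third.

With more types, the median is no longer a majority vote, and incentives depend on the distances between biases. Many agents may also have few like-minded partners, or none. With coalitions, the game begins to resemble Colonel Blotto, where pure equilibria are scarce. In this paper we extend the theorem in all three directions.

### 1.1 Motivating examples and further related work

Our running example is Community Notes [Wojcik et al., 2022], where partisanship affects which posts users choose to check [Allen et al., 2022]. Additional types let us distinguish moderate users from extreme ones, and a coalition can represent a few users who share a group chat. The same features appear in politics when donors choose among campaigns.

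The closest earlier work is Donahue and Kleinberg [2025], and we use two of their ideas. The first is to protect each item by a margin that a deviation cannot overcome (their Lemma 3). The second is to prove instability by moving an agent who is not needed where she stands (their Lemma 2). Our stability notion is the strong equilibrium of Aumann [1959] with bounded coalitions, as in Andelman et al. [2009]. Appendix A discusses other Blotto models and credits a standard pairing argument.

### 1.2 Overview of results

We organize the analysis by the number of types. All results concern the median outcome with $M\ge2$ and $c>0$.

Section 3 treats two types. For equal weights, Theorem 1 gives a necessary and sufficient condition for stability against coalitions of size $k$, with no further restriction on $c$ or on the number of agents. At $k=1$ it shows that region (1) needs two corrections. For large $k$ and $c=|\beta_a-\beta_b|/2$, it tells us when discrete Colonel Blotto has a pure equilibrium. Theorem 2 gives an exact condition for arbitrary weights when $k=1$, the cost $c$ is high, and there are at least as many agents as items.

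Section 4 treats any number $T$ of types, with arbitrary biases and weights. Theorem 3 gives an explicit population size, of order $k(M+T)$, from which a stable arrangement always exists. For Nash stability this size is $2M+2T-3$, which is best possible for all $M$ and $T$. For coalitions it is best possible when $T=2$, when $T=3$ and $M\ge3$, and when $M\ge2T-1$. In the remaining cases we determine the threshold only up to a factor of two.

Section 5 discusses consequences and open questions. All proofs are in Appendix B.

## 2 Model

There are $M\ge2$ items with weights $w_i>0$, and $T\ge2$ types with biases $\beta_1<\dots<\beta_T$. Type $t$ has $n_t\ge1$ agents, and $N=\sum_t n_t$. An *arrangement* places every agent on one item. Throughout, $k\ge1$ is the largest coalition size and
$$K=k+1.$$

### 2.1 Outcome function

The outcome $f_i$ of a nonempty item $i$ is the median of the biases on it. When their number is even, the two middle biases are averaged.

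**Definition 2** (Margins). Fix a type $t$ and an item with $n$ agents, of whom $\ell$ have type below $t$ and $g$ have type above $t$. The item's *margins* at $t$ are
$$\lambda=n-2\ell,\qquad \rho=n-2g.$$
Type $t$ *holds* the item if $\lambda,\rho\ge1$, and the item is *locked* if $\lambda,\rho\ge K$. The margins of a held item are always taken at its holder. A nonempty item with no holder is *split*.

If $\lambda\ge1$, the item is nonempty and its median is at least $\beta_t$. If $\rho\ge1$, the median is at most $\beta_t$. An item is split exactly when it has two middle agents of different types. The sum $\lambda+\rho$ is twice the number of type $t$ agents on the item.

An arriving agent lowers $\rho$ by one if her type is above $t$, and raises it by one otherwise. She lowers $\lambda$ by one if her type is below $t$, and raises it by one otherwise. A departure has the opposite effect.

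### 2.2 Agent cost

Given $c>0$, an agent of type $t$ has cost
$$\sum_{i\text{ nonempty}}w_i\,|f_i-\beta_t|+\sum_{i\text{ empty}}w_i\,c.$$

**Definition 3** ($k$-stability). An arrangement is *$k$-stable* if no nonempty set of at most $k$ agents can choose new items so that each of them has strictly lower cost.

Coalitions may mix types, and $1$-stability is pure Nash stability. The next two lemmas connect margins to incentives. Each has a mirror image, obtained by reversing the order of the types.

**Lemma 1.** An arrangement is $k$-stable, for all biases, weights and $c$, in either of these cases:

- (a) Every item is locked.
- (b) All items but one are locked. The remaining item is held by a type $t$, has $\lambda\ge K$, and contains every agent of type above $t$.

**Lemma 2.** Suppose type $t$ holds an item, and exactly $\rho$ agents of types above $t$ join it. Then each of them has strictly lower cost on that item. Also, a type $1$ agent who joins an empty or split item strictly lowers her cost on it.

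## 3 Two types: $T=2$

We first return to two types $A$ and $B$, with $N_a\ge N_b\ge1$ agents. Write
$$D=N_a-N_b,\qquad \Delta=|\beta_a-\beta_b|,\qquad \kappa=\min\{k,N_b\}+1.$$

### 3.1 Equal weights

The main result of this section identifies three sources of stability and shows that there are no others.

**Theorem 1.** Consider two types, equal weights, and any $M\ge2$, $k\ge1$ and $c>0$. A $k$-stable arrangement exists if and only if at least one of the following holds:

- (i) $\lfloor N_a/\kappa\rfloor+\lfloor N_b/\kappa\rfloor\ge M$.
- (ii) $c\ge\Delta/2$, and one of the following holds: $N_a\le M$; or $k=1$ and $D<M$; or $k=2$ and $D=M-2$.
- (iii) $D=0$, and either $M=2$ or $2c\cdot\min\{k,N_a,M-1\}\le\Delta$.

In (i) there are enough agents to put every item out of reach. In (ii) the cost of empty items keeps the agents spread out. In (iii) two equal camps keep each other tied. We prove the theorem with three lemmas, beginning with the constructions.

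**Lemma 3.** With equal weights, each of (i), (ii) and (iii) implies that a $k$-stable arrangement exists. Condition (i) implies this for all weights.

For the converse, suppose item $i$ has $a_i$ agents of type $A$ and $b_i$ of type $B$, and let $d_i=a_i-b_i$. A *tie* is a nonempty item with $d_i=0$, and a *singleton* is an item with one agent. On an item with $d_i\ne0$, we call all the losing agents *spare*, together with a fixed set of $|d_i|-1$ winning agents.

Any set of spare agents of one type can leave their items without changing the outcomes there. Their presence therefore restricts a stable arrangement severely.

**Lemma 4.** For any weights, suppose that (i) fails and that a $k$-stable arrangement has a spare agent. Then $D=M-2$. If moreover $M\ge3$, then $N_b\ge2$, one item has $(a_i,b_i)=(N_b-1,N_b)$, and every other item is a type $A$ singleton.

An arrangement without spare agents has only ties, singletons and empty items. Examining these, along with the arrangement in Lemma 4, completes the proof of Theorem 1.

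**Lemma 5.** With equal weights, if a $k$-stable arrangement exists, then (i), (ii) or (iii) holds.

Specializing to the setting of Donahue and Kleinberg [2025] gives the following.

**Corollary 1.** With two types, equal weights and $c\ge\Delta/2$, there is no Nash stable arrangement if and only if
$$D\ge M\quad\text{and}\quad\lfloor N_a/2\rfloor+\lfloor N_b/2\rfloor<M.$$

This differs from region (1) along two boundaries.

First, instability also occurs at $D=M$. For example, take $M=2$ and $(N_a,N_b)=(3,1)$. If the $B$ agent shares her item with at most one $A$ agent, an $A$ agent from the other item gains by joining her. If she shares it with two or three, she gains by switching items.

Second, instances with $N=2M$ and both counts even are stable. An example inside region (1) is $M=5$ with $(N_a,N_b)=(8,2)$. This correction is already implicit in their Lemma 3. Neither correction affects their conclusion that $2M+1$ agents suffice.

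### 3.2 Unequal weights

For weighted items, Donahue and Kleinberg [2025, Appendix B] give an unstable example. They also give a sufficient condition that requires the two largest weights to be equal and all weights to be within a factor of two. Lemma 4 leads to an exact answer, in which the factor of two plays no role.

**Theorem 2.** Consider two types, $N\ge M$, weights $w_1\ge\dots\ge w_M$, and $c>\frac{w_1}{w_M}\cdot\frac\Delta2$. A Nash stable arrangement exists if and only if at least one of the following holds:

- $\lfloor N_a/2\rfloor+\lfloor N_b/2\rfloor\ge M$;
- $N=M$;
- $D=M-2$;
- $D<M$, and either $M-D$ is odd or $w_1=w_2$.

## 4 Any number of types: $T\ge2$

We now ask how many agents are needed to guarantee stability when there are $T$ types. Biases and weights are arbitrary throughout this section.

**Definition 4** (Median threshold). Let
$$N^*=(k+1)M+\max\big\{\,2k(T-2),\ \ k+2\lceil k/2\rceil(T-2)\,\big\}.$$

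**Theorem 3.** Fix $M,T\ge2$ and $k\ge1$, together with any biases, any weights and any $c>0$.

1. Suppose that $M\ge3$, or $k=1$, or $T=2$. Then every instance with $N\ge N^*$ has a $k$-stable arrangement. In the remaining case ($M=2$, $k\ge2$, $T\ge3$), the same holds for $N\ge N^*+2$. The arrangement depends only on $M$, $k$ and $(n_1,\dots,n_T)$.
2. Suppose that $k=1$, or $T\le3$, or $M\ge2T-1$. Then some counts $(n_1,\dots,n_T)$ with $N=N^*-1$ admit no $k$-stable arrangement.

For Nash stability, the two parts match for all parameters.

**Corollary 2.** For all $M,T\ge2$, all biases and weights, and all $c>0$, every instance with $N\ge2M+2T-3$ has a Nash stable arrangement. Some instance with $N=2M+2T-4$ has none.

For the rest of the paper, write
$$R=N-KM,\qquad Q=k(T-2).$$
The condition $N\ge N^*$ then says that
$$R\ge2Q\qquad\text{and}\qquad R\ge k+2\lceil k/2\rceil(T-2)\ \ge\ k(T-1). \tag{2}$$

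### 4.1 Stability above the threshold

A *block* is a set of $K$ agents of one type. A type is *heavy* if $n_t\ge K$, and *light* otherwise. Let $h$ be the number of heavy types.

A block locks an item, so we would like to put one block on each item. The difficulty is placing the other $R$ agents without losing the locks. Given $M$ disjoint blocks, call their types *anchors*. A *gap* is a maximal run of consecutive types that are not anchors.

**Lemma 6.** Suppose $M$ disjoint blocks are chosen so that every gap contains at most $R/2$ agents. Suppose also that $R$ is even, or that some agent of an anchor type lies in no block. Then there is an arrangement in which every item is locked.

We first consider the case in which every heavy type can be an anchor. Locking all items may still be impossible if the only heavy type is an extreme one, and there we use Lemma 1(b).

**Lemma 7.** If $N\ge N^*$ and $h\le M$, then some arrangement satisfies the hypothesis of Lemma 1 or its mirror image.

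When there are more heavy types than items, we must select the anchors. With at least three items, one anchor takes care of parity and two others divide the population.

**Lemma 8.** If $N\ge N^*$ and $h>M\ge3$, then there is an arrangement in which every item is locked.

With two items, the same two anchors must do both jobs.

**Lemma 9.** If $M=2$, $h\ge3$ and $R\ge2Q+\min\{k,2\}$, then some arrangement satisfies the hypothesis of Lemma 1 or its mirror image.

For $k=1$, the bound on $R$ in Lemma 9 is exactly $N\ge N^*$. For $k\ge2$, it follows from $N\ge N^*+2$. When $T=2$ we always have $h\le M$. Thus Lemmas 7–9 prove the first part of Theorem 3.

### 4.2 Instability below the threshold

Each term of the maximum in Definition 4 comes from a family of unstable instances. In the first, one large camp faces several small groups, all on the same side of it.

**Lemma 10.** Let $M,T\ge2$. Set $n_T=k$ and $n_t=\lceil k/2\rceil$ for $1<t<T$, and set $n_1=K(M-1)+\sum_{t>1}n_t$. Then $N=KM+k+2\lceil k/2\rceil(T-2)-1$, and no arrangement is $k$-stable.

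In the second, the small groups lie between two opposing camps.

**Lemma 11.** Let $T\ge3$ and $M\ge2T-1$. Set $n_1=K(M-1)$, $n_T=k(T-1)$, and $n_t=k$ for $1<t<T$. Then $N=KM+2k(T-2)-1$, and no arrangement is $k$-stable.

If $k=1$ or $T\le3$, the second term of the maximum is at least the first, so the instance in Lemma 10 has $N^*-1$ agents. If $T\ge3$ and $M\ge2T-1$, both lemmas apply, and one of their instances has $N^*-1$ agents. This proves the second part of Theorem 3.

For all parameters, Lemma 10 shows that the true threshold is at least $KM+k+2\lceil k/2\rceil(T-2)$. This is at least half of $N^*+2$, which gives the factor of two claimed earlier.

## 5 Discussion

Donahue and Kleinberg found that, with two viewpoints and the median outcome, instability is confined to small populations. Our results show how that conclusion scales. For agents who move alone, each additional viewpoint raises the required population by exactly two. With coalitions of size $k$, the requirement has order $k(M+T)$. Above our threshold, a designer can find a stable arrangement from the order and sizes of the groups alone.

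The dependence on $T$ also limits the conclusion. If the number of viewpoints is unrestricted, Lemma 10 gives arbitrarily large populations with no Nash equilibrium, even on two items.

Several questions remain. For $k\ge2$, we have not found the exact threshold when $T\ge4$ and $M<2T-1$, or when $T=3$ and $M=2$. For $T\ge3$, we have not classified the individual instances below the threshold. Finally, our arguments rely on the median ignoring small changes, so coalitions under the mean outcome will need different methods.

## A Further related works

### A.1 Colonel Blotto

Hart [2008] and Dziubiński [2025] study values and optimal mixed strategies of discrete Colonel Blotto. With two types, equal weights, $c=\Delta/2$ and $k\ge N_a$, our $k$-stable arrangements are the pure equilibria of that game. By Theorem 1, these exist exactly when $N_a\ge M(N_b+1)$, or $N_a\le M$, or $M=2$ and $N_a=N_b$. We claim no novelty for this endpoint.

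Other work relaxes central control in different ways. Casella et al. [2017] study a decentralized game in which voters from two camps spread budgets of votes over issues. Paarporn et al. [2021] divide one army between two independent commanders. Kovenock and Roberson [2012] consider alliances against a common opponent, and Boix-Adserà et al. [2020] allow more than two colonels. Our setting differs in that any small group may deviate and outcomes lie on a spectrum of opinion.

### A.2 Pairing agents

The pairing in Lemma 6 is the folklore argument that a complete multipartite graph of even order has a perfect matching if no part contains more than half the vertices. Matching voters from opposite sides to control a group's median also appears in the study of gerrymandering [Friedman and Holden, 2008].

## B Proofs for main body

### B.1 Model

**Proof of Lemma 1.** Each coalition member causes at most one arrival or departure on any given item. Hence a margin of at least $K$ stays positive, and every locked item keeps its outcome. This proves (a).

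In (b), the exceptional item stays nonempty and its median stays at least $\beta_t$. A member can therefore gain only if this median rises and her type is above $t$. So all members of a successful coalition have types above $t$ and start on the exceptional item. Their departures raise $\rho$, so the median does not rise. ∎

**Proof of Lemma 2.** After the arrivals, the item has $n+\rho=2(g+\rho)$ agents, exactly half of them above $t$. Its median is $(\beta_t+\beta_u)/2$, where $u$ is the lowest type above $t$ now present. Every arriving agent has bias at least $\beta_u$, so the median has moved strictly closer to her.

A type $1$ agent who joins an empty item $i$ lowers her cost on it from $w_ic$ to $0$. If she joins a split item, its median falls to the lower of the two middle biases, which is still at least $\beta_1$. ∎

### B.2 Two types

It is convenient to rescale costs. An agent's *score* on an item is $1-2x/\Delta$, where $x$ is her unweighted cost there. The score is $1$ for a win, $0$ for a tie, $-1$ for a loss, and
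$$e=1-2c/\Delta<1$$
for an empty item. Each agent maximizes her weighted total score. With unit weights and $E$ empty items, the totals are
$$u_A=\sigma+eE,\qquad u_B=-\sigma+eE,\qquad\text{where }\sigma=\sum_i\operatorname{sgn}(d_i).$$
A coalition containing both types can then succeed only if it increases $eE$.

**Proof of Lemma 3.**

*Condition (i).* If $N_b\le k$, then $\kappa=N_b+1$ and (i) says that $N_a\ge M(N_b+1)$. Put at least $N_b+1$ agents of type $A$ on each item. They have cost zero, so they join no coalition, and the $B$ agents cannot change any outcome.

If $N_b\ge K$, then $\kappa=K$. Write $M=p+q$ with $1\le p\le\lfloor N_a/K\rfloor$ and $1\le q\le\lfloor N_b/K\rfloor$. Spread type $A$ over $p$ items and type $B$ over the other $q$, with at least $K$ agents on each. Lemma 1(a) applies.

*Condition (ii).* Here $e\le0$. Each construction below has the least possible value of $E$, so no deviation increases $eE$. It suffices to show that type $A$ coalitions cannot raise $\sigma$ and that type $B$ coalitions cannot lower it.

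- Suppose $N_a\le M$. Put the agents of each type on distinct items, overlapping the two types as little as possible. Then $\sigma=D$. After any move by type $A$ agents, every $d_i\ge-1$, so $\operatorname{sgn}(d_i)\le d_i$ and $\sigma\le D$. The argument for $B$ is symmetric.

- Suppose $k=1$ and $D<M$. By the previous case we may assume $N>M$. Choose $\tau\in\{1,2\}$ with $\tau\equiv M-D\pmod2$. Then $D\le M-\tau$ and $N\ge M+\tau$. Create $(M-\tau+D)/2$ singletons of type $A$ and $(M-\tau-D)/2$ of type $B$. Each type has $(N-M+\tau)/2\ge\tau$ agents left, and we use them to tie the other $\tau$ items. An agent who moves worsens the sign of her old item by one, and improves the sign of her new item by at most one.

- Suppose $k=2$ and $D=M-2$. Set $(a_1,b_1)=(N_b-1,N_b)$ and make every other item a type $A$ singleton. If $r\le2$ agents of type $B$ leave item 1, its sign rises by $r$, and the other signs fall by at most $r$ in total. Next consider a move by type $A$ agents, and let $r$ be the net change in $a_1$. If $r\le0$, no sign rises. If $r>0$, the sign of item 1 rises by at most $r$, while at least $r$ other items become empty and have their signs fall from $1$ to $0$.

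*Condition (iii).* Let $s=\min\{k,N_a,M-1\}$. If $2cs\le\Delta$, then $e\ge0$. Put all agents on one item. This maximizes $eE$, so mixed coalitions fail. A coalition of one type loses $1$ on that item and gains at most $s(1-e)=2cs/\Delta\le1$ elsewhere.

The remaining case is $M=2$ and $c>\Delta/2$. If $N_a=1$, then (ii) holds. Otherwise tie both items, so that $eE=0$ is maximal. Every arrangement has $d_1=-d_2$ and hence $\sigma=0$, so nobody can gain. ∎

**Proof of Lemma 4.** A spare agent would gain by joining an empty or tied item, so every $d_i\neq0$. Stability also gives the following property.

> (†) If a type loses item $j$ and $|d_j|\le k$, then fewer than $|d_j|$ of its spare agents lie outside $j$.

Type $B$ cannot win every item, because $N_a\ge N_b$. Suppose type $A$ does, so that all $B$ agents are spare. For each $j$, either $d_j\ge K$, or (†) gives $N_b-b_j<d_j$ and hence $a_j\ge N_b+1$. Thus $a_j\ge\kappa$ for all $j$, and (i) holds, a contradiction.

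So each type wins an item. If every $|d_j|\ge K$, then (i) holds again. Hence $\mu=\min_j|d_j|$ is at most $k$.

Take an item with $|d_j|=\mu$, and let $Y$ be the type that loses it. By (†), the sum of $|d_i|-1$ over the items won by $Y$ is at most $\mu-1$. All these items therefore have $|d_i|=\mu$, and if $\mu\ge2$ there is only one of them. Applying (†) to one of these items gives the same conclusions for the other type. So all items have $|d_i|=\mu$, and $\mu\ge2$ forces $M=2$. If $M=2$, then $d_1=-d_2$ and $D=0=M-2$.

Now let $M\ge3$, so $\mu=1$. The spare agent must be on the losing side of some item $j$. By (†), her type loses no other item, so it wins the other $M-1\ge2$ items. None of those contains an opposing agent, since such an agent would be spare and would violate (†) at another of them. They are therefore singletons.

Her type thus has $M-2>0$ more agents than the other, so it is type $A$. Item $j$ has $(a_j,b_j)=(N_b-1,N_b)$, and $N_b\ge2$ because she is on it. ∎

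**Proof of Lemma 5.** Take a $k$-stable arrangement, and assume that (i) and (iii) fail. We show that (ii) holds.

*Case 1: there is a spare agent.* Lemma 4 gives $D=M-2$. Since (iii) fails, $M\ge3$, and the arrangement has the form given in that lemma. An agent on a singleton who moves to the contested item changes her score by $1-(1-e)=e$. Hence $e\le0$, that is, $c\ge\Delta/2$.

If $k\le2$, then (ii) holds. If $N_b=2$, then $N_a=M$ and (ii) holds. Otherwise, let three $B$ agents leave the contested item, two for one singleton and one for another. They lose $2$ and gain $3$, contradicting stability.

*Case 2: there is no spare agent, and $e\le0$.* All items are ties, singletons or empty. If $N_a\le M$, then (ii) holds. Otherwise some item has at least two $A$ agents, so it is a tie with at least two agents of each type. In particular $D\le M-1$, which gives (ii) if $k=1$.

Suppose $k\ge2$. If there is a singleton, two agents of the opposite type can move to it from this tie, losing $1$ and gaining $2$. So there are no singletons. Then $D=0$, and $M\ge3$ because (iii) fails. Two $A$ agents can now leave the tie for two different items, losing $1$ and gaining at least $1$ on each. This contradicts stability.

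*Case 3: there is no spare agent, and $e>0$.* An agent on a singleton would gain $e$ by joining a tie or an opposing singleton. Such an item exists because both types are present. Hence there are no singletons, and $D=0$.

Since (iii) fails, we have $M\ge3$ and $s(1-e)>1$, where $s=\min\{k,N_a,M-1\}$. In particular $k\ge2$. Each of the following possibilities contradicts stability.

- There is only one tie. Then $s$ agents of type $A$ move to distinct empty items and gain $s(1-e)-1>0$.
- There are several ties, and one of them has exactly two agents. Those two move together to another tie, and both gain $e$.
- There are several ties, each with at least two agents of each type. Two $A$ agents leave one tie, the first for another tie and the second for a third item. They gain at least $-1+1+(1-e)>0$. ∎

**Proof of Corollary 1.** For $k=1$ we have $\kappa=2$. Each of $N_a\le M$ and $D=0$ implies $D<M$. So when $c\ge\Delta/2$, the statement "(ii) or (iii)" is equivalent to $D<M$. ∎

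**Proof of Theorem 2.** Filling an empty item $i$, or emptying it, changes the mover's weighted score there by $w_i(1-e)>w_1$. Any other arrival or departure changes her weighted score on an item by at most $w_1$. So nobody leaves a singleton for a nonempty item. Also, no stable arrangement has an empty item: since $N\ge M$, some other item would have two agents, and one of them would move.

*Necessity.* If there is a spare agent, Lemma 4 gives the first or third condition. Otherwise there are $\tau$ ties and $M-\tau$ singletons. If $\tau=0$, then $N=M$. If $\tau\ge1$, then $D\le M-\tau<M$ and $D\equiv M-\tau\pmod2$. For $\tau=1$, this makes $M-D$ odd.

Suppose $\tau\ge2$. For any tie $i$ and any other item $j$, some agent on $i$ can move to $j$, losing $w_i$ and gaining $w_j$. Every tie therefore has maximum weight, so $w_1=w_2$.

*Sufficiency.* The first condition is covered by Lemma 3. If $N=M$, make every item a singleton.

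If $D=M-2$, set $(a_1,b_1)=(N_b-1,N_b)$ and make the other items type $A$ singletons. An $A$ agent on item 1 has nothing to gain elsewhere. A $B$ agent who leaves it loses at least $w_1$ and gains at most $w_1$.

Under the last condition with $N>M$, use the construction with $\tau\in\{1,2\}$ ties from Lemma 3, placing the ties on the first $\tau$ items. Every tie has weight $w_1$, so nobody gains by leaving one. ∎

### B.3 Any number of types

**Proof of Lemma 6.** Put one block on each item, so that all margins equal $K$. If $R$ is odd, add one unused agent of an anchor type to a block of her own type, which raises both margins there. Now $2r$ agents remain, where $r=\lfloor R/2\rfloor$, and each gap contains at most $r$ of them.

Sort these agents by type, and pair the $j$th with the $(j+r)$th for $j=1,\dots,r$. The two members of a pair cannot lie in the same gap, since that gap would contain $r+1$ agents. So some anchor $t$ lies weakly between their types.

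Add the pair to an item whose block has type $t$. The lower member raises $\rho$ by one, and the upper member lowers it by at most one. The same holds for $\lambda$ with the roles exchanged. No margin decreases, so all items remain locked. ∎

**Proof of Lemma 7.** By (2), the number of disjoint blocks available is
$$\sum_t\lfloor n_t/K\rfloor\ \ge\ \frac{N-kT}{K}\ \ge\ M-\frac kK\ >\ M-1.$$
So $h\ge1$, and we can choose $M$ disjoint blocks that make every heavy type an anchor.

*Case 1: $h\ge2$, or the only heavy type is neither $1$ nor $T$.* Each gap consists of at most $T-2$ light types, so it has at most $Q\le R/2$ agents.

It remains to check the parity condition. Suppose every agent of an anchor type lies in a block. Then $R\le k(T-h)$, so (2) forces $h=1$ and $R=k(T-1)$. The heavy type is not an extreme one, so $T\ge3$. Then $R\ge2k(T-2)$ forces $T=3$, and $R=2k$ is even. Thus Lemma 6 applies.

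In the remaining cases we may assume, by symmetry, that type $1$ is the only heavy type. Let $P=N-n_1$, so that $P\le Q+k$.

*Case 2: $2P\le R+k$.* Put a block of type $1$ on each of the first $M-1$ items, and put the other $R+K$ agents on the last item. At type $1$, that item has $\lambda=R+K\ge K$ and $\rho=R+K-2P\ge1$. Lemma 1(b) applies.

*Case 3: $2P>R+k$.* By (2), we have $P>k+\lceil k/2\rceil(T-2)$ and $P>Q$. Since $n_T\le k$, some type $y$ with $1<y<T$ has $n_y\ge\lceil k/2\rceil+1$. Thus $2n_y\ge K+1$.

Let $S$ be the number of agents of type at least $y$. Then
$$S\ge n_y+n_T\ge P-k(T-3)>k.$$
Put these $S$ agents on item $M$, together with $S-K\ge0$ agents of type $1$. At type $y$, this item has $\lambda=K$ and $\rho=2n_y-K\ge1$.

Put a block of type $1$ on each of items $2,\dots,M-1$, and put everyone else on item 1. That item receives $R+3K-2S$ agents, of whom $P-S$ are not of type $1$. At type $1$, it has
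$$\lambda\ge\rho=R+3K-2P\ge3K-2k>K.$$
The number of type $1$ agents left for item 1 is $\rho+P-S>0$, so there are enough of them for the construction. Lemma 1(b) applies. ∎

**Proof of Lemma 8.** Since $M\ge3$ and $2k\ge K$, we have $N\ge KM+2k(T-2)>KT$. So some type has more than $K$ agents. Take one block from that type, and one from each of $M-3$ other heavy types. This secures the parity condition of Lemma 6.

Call the types not yet used *remaining*. They contain at most $R+2K-1$ agents, and at least three of them are heavy. Since $h\ge4$, the light types together contain at most
$$k(T-4)\le R/2-2k \tag{3}$$
agents. For a remaining type $t$, let $L(t)$ and $G(t)$ count the agents of remaining types below and above $t$.

List the remaining heavy types in increasing order. Starting from the second, let $y$ be the first one that has $L(y)>R/2$ or is last in the list. Let $x$ be its predecessor. Then $L(x)\le R/2$, by the choice of $y$ or, if $x$ is first, by (3).

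If $G(y)\le R/2$, take the last two blocks from $x$ and $y$. The remaining types between them are light, so every gap has at most $R/2$ agents.

Otherwise $G(y)>R/2$. By (3), $y$ is not last, so it has a successor $z$, and $L(y)>R/2$. Thus $L(y)+G(y)\ge R+1$, which gives $n_y\le2K-2=2k$. By (3), the remaining types strictly between $x$ and $z$ have at most $R/2$ agents. Moreover,
$$G(z)\le(R+2K-1)-L(y)-n_y-n_z<R/2.$$
Take the last two blocks from $x$ and $z$. In both cases Lemma 6 applies. ∎

**Proof of Lemma 9.** Here $N=R+2K$. Let $L(t)$ and $G(t)$ count all agents below and above type $t$. The light types contain at most $Q\le R/2$ agents. So the lowest heavy type has $L\le R/2$, and the highest has $G\le R/2$.

*Step 1: using Lemma 1(b).* Suppose a heavy type $t$, other than the lowest, has $R/2<G(t)<(R+K)/2$. Put a block of a lower heavy type on item 1, and put the other $R+K$ agents on item 2. At type $t$, item 2 has $\rho=R+K-2G(t)\ge1$. It has at most $R-G(t)<R/2$ agents below $t$, so $\lambda\ge K$. Lemma 1(b) applies.

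By this argument and its mirror image, we may assume the following.

> (∗) If a heavy type other than the lowest has $G>R/2$, then it has $G\ge(R+K)/2$. If a heavy type other than the highest has $L>R/2$, then it has $L\ge(R+K)/2$.

Call a heavy type *central* if both $L$ and $G$ exceed $R/2$. It is neither the lowest nor the highest heavy type. By (∗) and $N=R+2K$, it has exactly $K$ agents and $L=G=(R+K)/2$. So there is at most one central type.

If a central type exists, then $R\ge2Q+2$. For $k\ge2$ this is our hypothesis. For $k=1$ it holds because $R\ge2Q+1$ and $R+K=R+2$ is even.

*Step 2: a first choice of anchors.* Among the heavy types other than the lowest, let $y$ be the first with $G(y)\le R/2$. Let $x$ be the highest heavy type below $y$ with $L(x)\le R/2$. Any heavy type strictly between $x$ and $y$ is central. Set $\delta=1$ if there is one, and $\delta=0$ otherwise. In either case,
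$$R\ge2Q+2\delta. \tag{4}$$
At most $Q+\delta\le R/2$ agents lie strictly between $x$ and $y$. If $n_x>K$ or $n_y>K$, then Lemma 6 applies with anchors $x$ and $y$.

*Step 3: securing the parity condition.* Assume that $n_x=n_y=K$. Since $N\ge2K+2k(T-2)+1>KT$, some type has more than $K$ agents. No such type lies in $[x,y]$. Let $p$ be the nearest such type below $x$, and $q$ the nearest above $y$, when they exist. The properties of $x$ and $y$ used below are symmetric, so we may assume that $p$ exists.

Let $U$ count the agents strictly between $p$ and $y$. Let $V$ count the agents strictly between $x$ and $q$, or all agents above $x$ if $q$ does not exist. If $U\le R/2$, then Lemma 6 applies with anchors $p$ and $y$. If $q$ exists and $V\le R/2$, it applies with anchors $x$ and $q$. We show that one of these occurs.

In the sum $U+V$, the types strictly between $x$ and $y$ are counted twice. Each contributes at most $2k$, except that a central type contributes $2k+2$. Every other type that appears is counted once and contributes at most $K\le2k$.

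If $q$ exists, at most $T-2$ types appear. Then $U+V\le2Q+2\delta\le R$ by (4), and we are done.

If $q$ does not exist, counting $x$ and $y$ separately gives
$$U+V\le2k(T-3)+2K+2\delta=2Q+2+2\delta.$$
Here $V=G(x)=R+K-L(x)>R/2$. The type $p$ is heavy, so $x$ is not the lowest heavy type, and (∗) gives $V\ge(R+K)/2$. If $\delta=1$, then $V$ includes the central type and everyone above it, so $V\ge K+(R+K)/2$. In both cases $V\ge R/2+1+2\delta$. Using $R\ge2Q+1$, we conclude that
$$U\le2Q+1-R/2\le R/2. \qquad\blacksquare$$

Both instability proofs start from the following observation.

**Claim.** Suppose $2n_1-N\ge M-1+k$. In a $k$-stable arrangement, every item is either held by type $1$, or held by another type with $\lambda\ge K$.

*Proof.* Let $d_i$ be the number of type $1$ agents on item $i$ minus the number of other agents there. Type $1$ holds item $i$ exactly when $d_i\ge1$. Suppose it does not hold item $j$. Then
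$$\sum_{i:\,d_i\ge1}(d_i-1)\ \ge\ \sum_i d_i-(M-1)\ =\ 2n_1-N-(M-1)\ \ge\ k.$$
So up to $k$ agents of type $1$ can move to $j$ without changing any other outcome. By Lemma 2 and its mirror image, item $j$ cannot be empty, split, or held with $\lambda\le k$. ∎

**Proof of Lemma 10.** Suppose an arrangement is $k$-stable. We have $2n_1-N=K(M-1)\ge M-1+k$, so the Claim applies.

An item held by a type $t$ with $1<t<T$ has $\lambda\le2\lceil k/2\rceil-\rho\le k$. An item held by type $T$ has $\lambda\le n_T=k$. Hence type $1$ holds every item, and the margins $\rho_i$ satisfy
$$\sum_i\rho_i=2n_1-N=K(M-1). \tag{5}$$

Let $P=N-n_1\ge k$, and let $g_i$ of these $P$ agents lie on item $i$. Any set of them can leave their items without changing the outcomes there. Let $J$ be the set of items with $\rho_j\le k$, which is nonempty by (5). By Lemma 2, each $j\in J$ must satisfy $P-g_j<\rho_j$. Therefore
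$$\sum_{j\in J}\rho_j\ \ge\ |J|(P+1)-P\ \ge\ K(|J|-1)+1.$$
Every other item has $\rho_i\ge K$. So $\sum_i\rho_i\ge K(M-1)+1$, contradicting (5). ∎

**Proof of Lemma 11.** The types strictly between $1$ and $T$ contain $Q$ agents, whom we call *moderates*. We have $n_T=Q+k\ge2k$ and $N=K(M-1)+2Q+k=KM+2Q-1$.

Suppose an arrangement is $k$-stable. The Claim applies, because
$$2n_1-N=M-1+k(M-2T+2)\ge M-1+k.$$

*Case 1: type $T$ holds some item.* That item has $\rho\ge\lambda\ge K$, so it is locked and contains at least $K$ agents of type $T$. Up to $k$ of them can leave without changing its outcome. By Lemma 2, every item held by a lower type therefore has $\rho\ge K$.

An item held by a moderate type would now have $2k\ge\lambda+\rho\ge2K$, which is impossible. So every item is held by type $1$ with $\rho\ge K$, or by type $T$ with $\lambda\ge K$. In either case, the size of the item is at least $K$ plus twice its number of moderates. Summing over items gives $N\ge KM+2Q$, a contradiction.

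*Case 2: type $T$ holds no item.* Any set of at most $k$ agents of type $T$ can leave their items without changing the outcomes there. Indeed, their departures raise $\rho$. The margin $\lambda$ stays positive, either because it was at least $K$ or because the holder is type $1$.

By Lemma 2, an item with $\rho\le k$ must therefore have fewer than $k$ agents of type $T$ outside it. Since $n_T\ge2k$, at most one item has this property. The size of an item is $\rho+2g$, where $g$ is at least its number of type $T$ agents. Summing over items gives
$$N\ \ge\ K(M-1)+1+2n_T\ =\ N+k+1,$$
a contradiction. ∎
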